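# CONVEX HULL AND RULING THEOREMS FOR FUNCTIONS WITH NULL GRADIENT RANGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuously differentiable functions whose gradient range has Lebesgue measure zero. In every dimension, each point of a compact subset of the domain is a convex combination of boundary points of that subset having the same tangent plane. A version of this holds for locally Lipschitz functions and the Clarke subdifferential. For functions of at most three variables, every point lies inside a line segment on which the gradient is constant. This extends Pogorelov's theorem on developable surfaces to three variables, with no assumption on second derivatives. In higher dimensions we obtain such segments at points where the function is strictly convex or strictly concave on some hyperplane.

**Key words.** gradient range, squeeze theorem, Clarke subdifferential, convex hull property, developable hypersurface, characteristics

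**AMS subject classifications.** 26B05, 49J52, 53A07, 35F20

## 1. Introduction

The sandwich theorems of Lewis and Ralph [10] and of Lewis and Lucchetti [9] give conditions under which a function $h$, lying between a convex and a concave function, has an affine separator with slope in the closure of $\operatorname{Im}\partial h$, the range of its Clarke subdifferential. Read in reverse, they say that the set of available slopes restricts the shape of the graph of $h$. This paper asks how severe the restriction becomes when that set is small.

Let $\Omega\subset\mathbf R^n$ be open. We call a locally Lipschitz function $h:\Omega\to\mathbf R$ *degenerate* if $\operatorname{Im}\partial h$ has Lebesgue measure zero. For an affine function $A$ we consider the *contact set*

$$S(A)\overset{\rm def}{=}\{x\in\Omega: h(x)=A(x),\ \nabla A\in\partial h(x)\}.$$

A $C^2$ function is degenerate exactly when its Hessian determinant vanishes identically, and its graph is then ruled by segments along which the tangent plane is constant (see Hartman and Nirenberg [3]). The classical argument follows the kernel of the Hessian. Degeneracy itself involves only first derivatives, so one would like to know whether the rulings survive when $h$ is merely $C^1$.

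For two variables they do, by a theorem of Pogorelov [11, Chapter IX]. Korobkov [5] showed that in the plane it suffices for the gradient range to have empty interior. The results we know in higher dimensions need more: convexity [12], Sobolev second derivatives of bounded rank [7], or a one-dimensional gradient range [6]. Without such assumptions, Hu [4] recently proved that a gradient value of a nonaffine $C^1$ function on $\mathbf R^n$ is either a limit of interior points of the range or an asymptotic value at infinity. That theorem does not describe the set on which the value is taken.

We prove three results. First, in every dimension, if $h$ is $C^1$ and degenerate and $C\subset\Omega$ is compact, then

$$S(A)\cap C\subset\operatorname{conv}\big(S(A)\cap\operatorname{bd}C\big)$$

for every affine $A$. For a degenerate locally Lipschitz function, the same conclusion holds at each point where $A$ touches $h$ to first order from one side (Theorem 3.1). Geometrically, a tangency cannot stop, and cannot bend in one direction only.

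This does not yet give straight lines, since a contact set might branch. Our second result, again in every dimension, concerns a degenerate $C^1$ function on a convex domain. If, for some affine $A$, the restriction of $h-A$ to a hyperplane has a strict local extremum at $x$, then $\nabla h$ is constant along a whole chord of the domain through $x$ (Theorem 4.1).

The third is the main result.

> *If $n\le3$ and $h$ is $C^1$ and degenerate, then every point of $\Omega$ lies in the relative interior of a segment on which $\nabla h$ is constant* (Theorem 5.1).

Thus a $C^1$ hypersurface in $\mathbf R^4$ whose Gauss image has measure zero is ruled. Likewise, a $C^1$ solution of

$$u_t+H(u_x,u_y)=0$$

has a straight characteristic through every point, even when $H$ is only continuous and the characteristic equations cannot be written down. We do not know whether the main result holds for $n\ge4$.

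Several of our tools have earlier sources. Combining a differential equation with a fixed point argument, as in section 3, is the idea behind the Clarke–Ledyaev mean value inequality [2], on which [9, 10] rest. Differentiating a monotone minimax value, as in section 4, is in the spirit of Struwe [13]. Counting the sectors around a critical point, as in section 5, is classical in the theory of saddle surfaces [11].

## 2. Notation and preliminary results

We write $B(x,r)$ for a closed ball, and "null" means of Lebesgue measure zero. For the Clarke subdifferential we refer to [1]. It has nonempty compact convex values and a closed graph, and it reduces to the gradient when $h$ is $C^1$. Along a $C^1$ path $y(\cdot)$,

$$\frac{d}{ds}h(y(s))\le\max\{\langle\xi,y'(s)\rangle:\xi\in\partial h(y(s))\}\quad\text{for almost all }s.$$

Contact sets are closed in $\Omega$. When $h$ is $C^1$, we denote by $A_x$ the affine function tangent to $h$ at $x$. A *contact segment* is a nontrivial segment on which $\nabla h$ is constant; it lies in a single contact set. A *chord* of a convex open set is its nonempty intersection with a line.

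Let $h$ be degenerate and $v\ne0$. We call a vector $q$ *good for $v$* if

$$\{s\in\mathbf R:q+sv\in\operatorname{Im}\partial h\}$$

is null. By Fubini's theorem, almost every $q$ is good for $v$. We also use Rademacher's theorem, and the fact that two Lipschitz functions have equal gradients almost everywhere on the set where they agree.

A *continuum* is a nonempty compact connected set, and it is *nontrivial* if it has more than one point. We need three standard topological facts (see [8]).

**(T1)** If a component of a compact metric space misses a closed set, then some open and closed set containing the component also misses it. Consequently each point of a nontrivial continuum lies in arbitrarily small nontrivial subcontinua. Also, a plane continuum meeting two parallel lines has a subcontinuum that lies in the closed strip between them and meets both.

**(T2)** In a closed Jordan polygon, two continua joining interlacing pairs of boundary points intersect. A closed set separating two boundary points contains a continuum that meets both boundary arcs between those points.

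**(T3)** Each point of a compact totally disconnected plane set lies inside arbitrarily small Jordan polygons whose boundaries miss the set.

Three examples indicate what can be expected.

**EXAMPLE 2.1.** For any $C^1$ function $w$ of two variables, $h(x,y,z)=w(x,y)$ is degenerate. So degeneracy gives no additional smoothness, and restrictions to planes may be arbitrary.

**EXAMPLE 2.2.** Let $v_1,v_2,v_3$ be unit vectors in the plane at mutual angles $2\pi/3$. On the open disc of radius $2$ about the origin, define

$$h(x)=\sum_{i=1}^3\big(\max\{\langle v_i,x\rangle-1,0\}\big)^2.$$

The gradient range consists of three segments, and $S(0)$ is an inscribed triangle. No contact segment through the origin is a chord.

**EXAMPLE 2.3.** The gradients of $h(x)=\|x\|$ form a null set, but $\operatorname{Im}\partial h$ is a ball. The contact sets of nonzero points are rays ending at the origin, and they fail the convex hull property. For Lipschitz functions, then, the hypothesis cannot be placed on the ordinary gradients alone.

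## 3. Convex hull theorems

We begin with a one-sided squeeze: the function $h$ is touched from above, to first order, by an affine function.

**THEOREM 3.1.** *Let $h:\Omega\to\mathbf R$ be locally Lipschitz and degenerate, let $C\subset\Omega$ be compact, and let $x_0\in C$. Suppose the affine function $A$ satisfies $h(x_0)=A(x_0)$ and*

$$h(x)\le A(x)+o(\|x-x_0\|)\quad\text{as }x\to x_0.$$

*Then*

$$x_0\in\operatorname{conv}\big(S(A)\cap\operatorname{bd}C\big).$$

*Proof.* We may assume $A=0$, and we write $S=S(0)$. The hypothesis implies $x_0\in S$. Suppose the conclusion fails. Then $x_0\in\operatorname{int}C$, and some nonconstant affine function $\ell$ is positive at $x_0$ and negative on $S\cap\operatorname{bd}C$. After moving the origin and rescaling $\ell$, we have $\ell(x)=\langle v,x\rangle$ with $\|v\|=1$. Put

$$C^+=C\cap\{\ell\ge0\},\qquad\Gamma=C^+\cap\operatorname{bd}C,\qquad R=\max_{x\in C}\|x\|.$$

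*Step 1: constants.* The compact set $\Gamma$ misses $S$. Hence there is $\kappa>0$ such that $B(x_0,3\kappa)\subset\operatorname{int}C^+$ and such that the set $N=\{y\in C^+:\operatorname{dist}(y,\Gamma)\le\kappa\}$ satisfies

$$y\in N,\ |h(y)|\le\kappa\quad\Longrightarrow\quad\operatorname{dist}(0,\partial h(y))\ge\kappa.\tag{3.1}$$

Choose $\rho>0$ with

$$6\rho\le\kappa,\qquad12\rho R\le\kappa,\qquad4\rho R<\kappa^2.$$

Next choose $r\in(0,1)$ such that

$$|h(x_0+rp)|\le\kappa/8\quad\text{and}\quad h(x_0+rp)\le r\rho^2/4\qquad\text{whenever }\|p\|\le\rho.$$

Finally choose $\varepsilon\in(0,\rho)$ with $3\cdot2^nR\varepsilon<r\rho^2/2$.

*Step 2: vector fields.* Let $q$ be good for $v$, with $\|q\|\le2\rho$. Cover the null set $\{s:q-sv\in\operatorname{Im}\partial h\}$ by an open set $O_q$ of measure less than $\varepsilon$. Consider the compact set

$$F_q=\{(s,y):s\in[0,\rho]\setminus O_q,\ y\in C^+,\ |h(y)|\le\kappa/2\}.$$

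At a point of $F_q$, the distance $d$ from $q-sv$ to $\partial h(y)$ is positive. So there is a vector $w$ of norm $2/d$ with $\langle\xi-q+sv,w\rangle\le-2$ for all $\xi\in\partial h(y)$. The same inequality, with $-1$ on the right, holds near $(s,y)$. If $y\in N$, then $d\ge\kappa/2$ by (3.1). If $y\notin N$, we take the neighborhood to miss $\mathbf R\times N$.

A partition of unity now gives a smooth field $V_q$, compactly supported in $\mathbf R\times\Omega$, such that $\|V_q(s,y)\|\le4/\kappa$ for $y\in N$ and

$$\max_{\xi\in\partial h(y)}\langle\xi-q+sv,V_q(s,y)\rangle\le\begin{cases}-1&\text{on }F_q,\\0&\text{everywhere.}\end{cases}\tag{3.2}$$

*Step 3: paths.* Choose a translate of the lattice $(\varepsilon/\sqrt n)\mathbf Z^n$ all of whose points are good for $v$; almost every translate will do. Let $\varphi_1,\dots,\varphi_k$ be those multilinear tent functions of the lattice that do not vanish identically on $B(0,\rho)$, and let $q_1,\dots,q_k$ be their centers. On this ball the $\varphi_i$ sum to one, and at most $2^n$ of them are nonzero at any point. Moreover $\|p-q_i\|\le\varepsilon$ whenever $\varphi_i(p)>0$.

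For $\|p\|\le\rho$, let $\lambda=\rho-\|p\|$. Divide $[0,\lambda]$ into consecutive intervals of lengths $\lambda\varphi_1(p),\dots,\lambda\varphi_k(p)$. Starting from $y(0)=x_0+rp$, solve

$$y'(s)=\ell(y(s))\,V_{q_i}(s,y(s))$$

on the $i$th interval.

The hyperplane $\{\ell=0\}$ consists of equilibria, so $\ell$ stays positive along the path. The path starts outside $N$, and within $N$ it travels a distance at most $4R\rho/\kappa<\kappa$. Therefore it never reaches $\Gamma$, and it stays in $C^+$.

The endpoint $y(\lambda)$ depends continuously on $p$, and equals $x_0+rp$ when $\|p\|=\rho$. By Brouwer's theorem there is a $p$ for which $y(\lambda)=x_0$. We fix this $p$.

*Step 4: the estimate.* Let $\Theta$ be the projection of $\mathbf R$ onto $[-\kappa/4,\kappa/4]$, and define

$$e_q(s)=h(y(s))-\langle q-sv,y(s)\rangle.$$

Work on the $i$th interval, with $q=q_i$. If $|e_q(s)|\le\kappa/4$, then $|h(y(s))|\le\kappa/2$. Also, for almost all $s$,

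$$e_q'(s)\le\ell(y(s))\Big(1+\max_{\xi\in\partial h(y(s))}\langle\xi-q+sv,V_q(s,y(s))\rangle\Big).$$

By (3.2), the derivative of $\Theta\circ e_q$ is therefore at most $0$ almost everywhere off $O_q$, and at most $R$ almost everywhere on $O_q$. Since $|e_p-e_q|\le R\varepsilon$, the function $\Theta\circ e_p$ increases by at most $3R\varepsilon$ across the interval.

At most $2^n$ of the intervals have positive length. Both $e_p(0)$ and $e_p(\lambda)$ lie in $[-\kappa/4,\kappa/4]$. Hence $e_p(\lambda)\le e_p(0)+3\cdot2^nR\varepsilon$, which reads

$$\lambda\ell(x_0)+r\|p\|^2\le h(x_0+rp)+3\cdot2^nR\varepsilon<\tfrac34r\rho^2.$$

But $\ell(x_0)\ge3\kappa\ge r\rho$, so the left side is at least $r(\rho^2-\rho\|p\|+\|p\|^2)\ge\frac34r\rho^2$. This is a contradiction. □

Replacing $h$ by $-h$ gives the version for touching from below. For $C^1$ functions the theorem applies at every point, and we shall use it in the following form.

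**COROLLARY 3.1.** *Let $h$ be $C^1$ and degenerate, and let $A$ be affine. Every compact set $X\subset S(A)$ lies in the convex hull of its boundary relative to $S(A)$. In particular, each point of $S(A)$ belongs to a nontrivial continuum in $S(A)$.*

*Proof.* For small $\delta>0$, apply Theorem 3.1 to

$$C=\{x:\operatorname{dist}(x,X)\le\min\{\delta,\operatorname{dist}(x,S(A)\setminus X)\}\}.$$

We have $S(A)\cap C=X$, and points interior to $X$ relative to $S(A)$ are interior to $C$. This proves the first claim. If some component of $S(A)$ were a single point, (T1) would give a nonempty compact $X\subset S(A)$ with empty relative boundary, which is impossible. □

## 4. Chord theorems

Throughout this section $h$ is $C^1$ and degenerate. Our plan is to trap a contact set inside a region with two very small ends. Corollary 3.1 then forces it to be nearly straight.

Let $A$ and $\ell$ be affine, with $\ell$ nonconstant, and put $H=\{\ell=0\}$.

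A *well* of $h$ for $A$ in $H$ is a nonempty set $W$, with compact closure in $\Omega$, that is open and closed relative to $\{x\in\Omega\cap H:h(x)<A(x)\}$.

Now consider a component $T$ of

$$\{x\in\Omega:\ell(x)\ge0,\ h(x)<A(x)\}.$$

We call $T\cap H$ its *base*. The set $T$ is path connected and closed relative to $\{h<A\}$, and $T\setminus H$ is open. We call $T$ a *finger* if its closure is compact in $\Omega$. Given sets $G$ and $W$, we say $T$ is *confined to $(G,W)$* if $T\subset G$ and its base lies in $W$.

The first proposition grows a long finger from a given well.

**PROPOSITION 4.1.** *Let $G$ be a bounded open set with $\operatorname{cl}G\subset\Omega$. Let $W$ be a well for $A$ in $H$ with $\operatorname{cl}W\subset G$, and let $y\in W$. Suppose the component of $\{\ell\ge0,\ h<A\}$ containing $y$ is not confined to $(G,W)$.*

*Then there is an affine function $A'$, with $h(y)<A'(y)$ and $A'\le A$ on $\operatorname{cl}G\cap\{\ell\ge0\}$, such that the component $T$ of $\{\ell\ge0,\ h<A'\}$ containing $y$ is confined to $(G,W)$ and*

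$$\operatorname{cl}T\cap\operatorname{bd}G\ne\emptyset.$$

*Proof.* By hypothesis, some path in $\operatorname{cl}G\cap\{\ell\ge0,\ h<A\}$ leads from $y$ to $\operatorname{bd}G$ or to $H\setminus W$. Choose an affine $\tilde A$ such that $\tilde A<A$ on $\operatorname{cl}G$, $h<\tilde A$ on this path, and $\nabla\tilde A$ is good for $\nabla\ell$. Subtracting $\tilde A$ from all functions, we may assume $\tilde A=0$.

For $\lambda\le0$ and $t\in(h(y),0]$, let $T(\lambda,t)$ be the component of $\{\ell\ge0,\ h<t+\lambda\ell\}$ containing $y$. Define

$$m(\lambda)=\sup\{t\in(h(y),0]:T(\lambda,t)\text{ is confined to }(G,W)\},$$

with $m(\lambda)=h(y)$ if there is no such $t$.

Confinement is preserved when the function $t+\lambda\ell$ is lowered on $\operatorname{cl}G\cap\{\ell\ge0\}$. Hence $m$ is nonincreasing, and it is Lipschitz with constant $\max_{\operatorname{cl}G}|\ell|$. Since paths are compact, the supremum is attained whenever $m(\lambda)>h(y)$. In particular $m(0)<0$.

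We claim that $m(\lambda)=0$ for very negative $\lambda$. The set $\{x\in W:h(x)\le0\}$ is compact. Take a compact neighborhood $N\subset G$ of it with $N\cap H\subset W$. Then $h>0$ on $H\cap\operatorname{bd}N$. So $h\ge\lambda\ell$ on $\{\ell\ge0\}\cap\operatorname{bd}N$ for all sufficiently negative $\lambda$. For such $\lambda$ we have $T(\lambda,0)\subset N$, which proves the claim.

Thus $m$ is a nonconstant Lipschitz function. Since $0$ is good for $\nabla\ell$, there is $\lambda<0$ with

$$m'(\lambda)<0\quad\text{and}\quad\lambda\nabla\ell\notin\operatorname{Im}\nabla h.$$

Then $t=m(\lambda)$ lies in $(h(y),0)$, and $T=T(\lambda,t)$ is confined. We take $A'=t+\lambda\ell$. It remains to rule out $\operatorname{cl}T\subset G$.

Suppose this inclusion holds. Let $N_\delta$ denote the closed $\delta$-neighborhood of $\operatorname{cl}T$, and choose $\delta>0$ with $N_{2\delta}\subset G$. There is a smooth compactly supported field $V$ with

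$$\langle\nabla h-\lambda\nabla\ell,V\rangle\le-2\quad\text{on }N_{2\delta}.$$

Let $\Phi_\tau$ be the flow of $\ell V$. It fixes $H$ pointwise and preserves $\{\ell\ge0\}$. Take $\sigma\in(0,-\lambda)$ so small that, for $0\le\tau\le\sigma$, the map $\Phi_\tau$ moves points by less than $\delta$ and $\langle\nabla h-(\lambda+\tau)\nabla\ell,V\rangle\le-1$ on $N_{2\delta}$. For $x\in N_\delta$ with $\ell(x)\ge0$, we obtain

$$\frac d{d\tau}\Big[h(\Phi_\tau x)-(\lambda+\sigma-\tau)\,\ell(\Phi_\tau x)\Big]\le0\qquad(0\le\tau\le\sigma).$$

Consider a path in $T(\lambda+\sigma,t)$ starting at $y$. As long as it stays in $N_\delta$, its image under $\Phi_\sigma$ is a path from $y$ in $\{\ell\ge0,\ h<t+\lambda\ell\}$, and so lies in $T$. The original path is then at distance less than $\delta$ from $T$. Hence it never leaves $N_\delta$. Its points in $H$ are fixed by $\Phi_\sigma$, so they belong to $T\cap H\subset W$.

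Therefore $T(\lambda+\sigma,t)$ is confined, and $m(\lambda+\sigma)\ge m(\lambda)$. This contradicts $m'(\lambda)<0$. □

The tip of a finger provides a second small end.

**PROPOSITION 4.2.** *Let $T$ be a finger for $A$, with base contained in a nonempty set $W$. Let $e\in\operatorname{cl}T$, and let $L$ be an affine function with $L(e)=0$ and $L>0$ on $\operatorname{cl}T\setminus\{e\}$. Suppose $B(e,\varepsilon)\cap W=\emptyset$. Then there is $y\in T$ with the following properties.*

(i) *The set $W'=T\cap\{L=L(y)\}$ is a well for $A$ contained in $B(e,\varepsilon)$. The point $y$ minimizes $h-A$ on $W'$, and $\nabla(h-A)(y)$ is a negative multiple of $\nabla L$.*

(ii) *There is a continuum $Y\subset T\cap S(A_y)$ that contains $y$, meets $W$, and lies in $\operatorname{conv}(W\cup B(e,\varepsilon))$.*

*Proof.* Choose $\eta>0$ with $\operatorname{cl}T\cap\{L\le\eta\}\subset B(e,\varepsilon)$. For small $\sigma>0$, the minimum of $h-A+\sigma L$ over this compact set is negative. A minimizer $y$ satisfies $h(y)<A(y)$, so it belongs to $T$. It is not in the base, so it is an interior point of $T$, and $\tau=L(y)$ is positive.

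The optimality condition gives $\nabla(h-A)(y)=s\nabla L$ with $s\le-\sigma$. The set $W'$ misses the base, so it is open in the hyperplane $\{L=\tau\}$. It is also closed relative to $\{h<A\}$. This proves (i).

We have

$$A_y-A=(h-A)(y)+s(L-\tau),$$

which is negative on $\{L\ge\tau'\}$ for some $\tau'<\tau$. Hence the compact set

$$X=S(A_y)\cap\operatorname{cl}T\cap\{L\ge\tau'\}$$

is contained in $T$. Its boundary relative to $S(A_y)$ lies in the union of the base and $X\cap\{L=\tau'\}$. By Corollary 3.1, $X\subset\operatorname{conv}(W\cup B(e,\varepsilon))$.

Let $Y$ be the component of $X$ containing $y$. If $Y$ missed the base, (T1) would give a set containing $y$, open and closed in $X$, that misses the base. Its boundary relative to $S(A_y)$ would lie in $\{L=\tau'\}$. Since $L(y)>\tau'$, this contradicts Corollary 3.1. □

Let $Z(h)$ be the set of points of $\Omega$ each of whose neighborhoods contains a well of $h$ or of $-h$, for some affine function and in some hyperplane. This set is closed in $\Omega$. It contains every point at which the restriction of some $h-A$ to a hyperplane has a strict local extremum.

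**THEOREM 4.1.** *Let $\Omega\subset\mathbf R^n$ be convex and open, and let $h$ be $C^1$ and degenerate. Then every point $x_0\in Z(h)$ lies on a chord of $\Omega$ along which $\nabla h$ is constant.*

*Proof.* Choose bounded, strictly convex open sets $G$ and $G'$ with

$$x_0\in G,\qquad\operatorname{cl}G\subset G',\qquad\operatorname{cl}G'\subset\Omega.$$

Let $\varepsilon>0$ be such that $2\varepsilon$ is less than both $\operatorname{dist}(x_0,\operatorname{bd}G)$ and $\operatorname{dist}(G,\operatorname{bd}G')$. Changing the sign of $h$ if necessary, take a well $W\subset B(x_0,\varepsilon)$ in a hyperplane $\{\ell=0\}$.

*The first finger.* Adding a multiple of $\ell$ to the affine function defining $W$ does not change $W$. Fix a point of $W$. If the multiple is large, the component through this point contains the segment leading from it to $\operatorname{bd}G$ in the direction $\nabla\ell$, and so is not confined to $(G,W)$.

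Proposition 4.1 now gives an affine function $A$ and a finger $T\subset G$ for $A$, with base in $W$, whose closure contains a point $e\in\operatorname{bd}G$. By strict convexity there is an affine $L$ with $L(e)=0$ and $L>0$ on $\operatorname{cl}G\setminus\{e\}$. Take $y$ and $W'\subset B(e,\varepsilon)$ as in Proposition 4.2(i), and put $\tau=L(y)$.

*The second finger.* We claim that the component $T_0$ of $\{L\ge\tau,\ h<A\}$ containing $y$ is not confined to $(G',W')$. Otherwise each boundary point of $T_0$ either satisfies $h=A$ or lies in $W'$. So $h-A\ge(h-A)(y)$ on $\operatorname{bd}T_0$. On the other hand, $h-A$ decreases as we move from $y$ in the direction $\nabla L$. Every small linear perturbation of $h-A$ therefore attains its minimum over $\operatorname{cl}T_0$ at an interior point. Then $\operatorname{Im}\nabla h$ contains a ball, contradicting degeneracy.

By Proposition 4.1 again, there is a finger $T'\subset G'\cap\{h<A\}$, with base in $W'$, whose closure contains a point $e'\in\operatorname{bd}G'$. Proposition 4.2(ii), applied to $T'$ and $e'$, gives a continuum $Y\subset T'$ on which $\nabla h$ is constant. It meets both $W'$ and $B(e',\varepsilon)$, and it lies within distance $\varepsilon$ of the segment $[e,e']$.

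*Passing through $x_0$.* The continuum $Y$ lies in $\{h<A\}$. It contains a point of $W'\subset T$ and a point outside $\operatorname{cl}G$. If it missed the base of $T$, then $Y\cap T$ would be a proper nonempty subset of $Y$ that is both open and closed. Hence $Y$ meets $B(x_0,\varepsilon)$.

Let $\varepsilon\to0$ along a sequence for which $e$ and $e'$ converge. By connectedness, the continua $Y$ converge in the Hausdorff metric to the limiting segment. This segment passes through $x_0$ and joins $\operatorname{bd}G$ to $\operatorname{bd}G'$, and $\nabla h$ is constant on it. So $\nabla h$ is constant on a chord of $G$ through $x_0$.

Finally, exhaust $\Omega$ by such sets $G$. One may use the sublevel sets of $\|x\|^2-\log\operatorname{dist}(x,\mathbf R^n\setminus\Omega)$, or balls if $\Omega=\mathbf R^n$. A limit of the directions of the resulting chords gives the required chord of $\Omega$. □

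In the plane we recover Pogorelov's theorem, in the form needed below.

**COROLLARY 4.1.** *Let $\Omega\subset\mathbf R^2$ be convex and open, let $h$ be $C^1$ and degenerate, and let $x\in\Omega$. Either $x$ lies on a contact chord, or $h$ is affine near $x$. In both cases the component of $S(A_x)$ containing $x$ contains a chord.*

*Proof.* If $h$ is not affine on a segment, that segment contains a well of $h$ or of $-h$. So $h$ is locally affine off $Z(h)$, and the first claim follows from Theorem 4.1. If $x\notin Z(h)$, then $h=A_x$ on the component of $\Omega\setminus Z(h)$ containing $x$. Either this component is $\Omega$, or it has a boundary point in $Z(h)$, to which Theorem 4.1 applies. □

## 5. Ruling theorems in three variables

We now treat the points outside $Z(h)$ when $n=3$. There the restrictions of $h$ to planes have no wells, and we can use plane topology.

In the next two propositions, $u$ is a $C^1$ function on an open set $U\subset\mathbf R^2$. It is not assumed to be degenerate, and contact sets refer to $u$.

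**PROPOSITION 5.1.** *For almost every $p\in\mathbf R^2$, no contact set $S(A)$ with $\nabla A=p$ contains a nontrivial continuum.*

*Proof.* By (T1), a nontrivial continuum in $U$ has a subcontinuum that lies in a closed rational rectangle $Q\subset U$ and joins two opposite sides of $Q$. Fix $Q=I\times[t_0,t_1]$. By symmetry it suffices to consider continua joining its bottom to its top.

Let $P$ be the set of values taken by $\nabla u$ on such continua when they lie in a contact set. Passing to Hausdorff limits shows that $P$ is compact. We show that for each $p_1$ the section $\{b:(p_1,b)\in P\}$ is null.

For each $b$ in this section, choose a corresponding continuum and points $(\alpha_b,t_0)$ and $(\beta_b,t_1)$ on it. The function $w(x_1,x_2)=u(x_1,x_2)-p_1x_1$ has $\partial w/\partial x_1=0$ at both points, and

$$b\,(t_1-t_0)=w(\beta_b,t_1)-w(\alpha_b,t_0).$$

Different values $b$ and $b'$ give disjoint continua. By (T2), the differences $\alpha_b-\alpha_{b'}$ and $\beta_b-\beta_{b'}$ have the same sign. Put $s_b=\alpha_b+\beta_b$, and let $\omega$ be a modulus of continuity for $\nabla u$ on $Q$. Then

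$$|b-b'|\,(t_1-t_0)\le\omega(|s_b-s_{b'}|)\,|s_b-s_{b'}|.$$

The numbers $s_b$ lie in an interval of length $2|I|$. Dividing it into $k$ equal parts shows that the section has measure at most $2|I|\,\omega(2|I|/k)/(t_1-t_0)$. Let $k\to\infty$ and apply Fubini's theorem. □

We call $u$ a *saddle function* if each point of $U$ has a neighborhood with the following property. For no affine $A$ does the neighborhood contain a nonempty set, with compact closure in $U$, that is open and closed relative to $\{u<A\}$ or to $\{u>A\}$.

For a smooth function with invertible gradient, the point with gradient $p$ is recovered by differentiating the Legendre transform at $p$. The next result is a substitute for this formula.

**PROPOSITION 5.2.** *Let $u$ be a saddle function. There are a null set $N\subset\mathbf R^2$ and a countable family $\mathcal M$ of Lipschitz functions on $\mathbf R^2$ with the following property. If $p=\nabla u(x)\notin N$ and $\varepsilon>0$, then some $m\in\mathcal M$ is differentiable at $p$ and satisfies*

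$$m(p)=u(x)-\langle p,x\rangle,\qquad\|\nabla m(p)+x\|\le\varepsilon.$$

*Proof.* Take a closed Jordan polygon $V\subset U$ with rational vertices, and two rational points in $V$. Define

$$m(p)=\inf_\gamma\ \max_{y\in\gamma}\big(u(y)-\langle p,y\rangle\big),\tag{5.1}$$

where $\gamma$ runs over the paths in $V$ joining the two points. Since

$$m(p+e)-m(p)\le\max_{y\in V}\langle-e,y\rangle,$$

the function $m$ is Lipschitz, and $-\nabla m\in\operatorname{conv}V$ wherever the gradient exists.

Let $\mathcal M$ consist of all these functions. Let $N$ consist of their points of nondifferentiability, together with the exceptional set of Proposition 5.1. Fix $x$ with $p=\nabla u(x)\notin N$, and put $w=u-A_x$. We may assume that $B(x,\varepsilon)$ lies in a neighborhood as in the definition of a saddle function. It suffices to find $V\subset B(x,\varepsilon)$ and two points for which (5.1) equals $u(x)-\langle p,x\rangle$.

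Call a closed Jordan polygon $V\subset B(x,\varepsilon)$ *admissible* if $x\in\operatorname{int}V$, the function $w$ is nonzero at the vertices, and $w$ has nonzero tangential derivative at each of its zeros on $\operatorname{bd}V$.

Admissible polygons exist. Indeed, $S(A_x)\cap B(x,\varepsilon)$ is totally disconnected, so (T3) gives a small polygon around $x$ whose boundary misses it. Near this boundary the zero set of $w$ is a $C^1$ curve. By Sard's theorem in one variable, almost every small translate of the polygon is admissible.

The boundary of an admissible polygon carries an even number $2k$ of zeros. Choose $V$ with $k$ minimal. Both admissibility and the number $k$ are stable under small movements of the vertices, so we may take the vertices rational.

*We first show that $k\ge2$.* Put $w_e(y)=w(y)-\langle e,y-x\rangle$, where $\|e\|=\rho$ and $\rho>0$ is small. Since $w(x)=0$ and $\nabla w(x)=0$, there is $r_0>0$ such that $B(x,r_0\rho)\subset V$ and

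$$w_e(x-re)>0>w_e(x+re)\qquad(0<r\le r_0,\ \|e\|=\rho).$$

If $k=0$, then $w_e$ has constant sign on $\operatorname{bd}V$ and takes both signs inside. This contradicts the saddle property.

Suppose $k=1$. For small $\rho$, the set $\{w_e>0\}\cap\operatorname{bd}V$ is a single arc, containing a point $a$ independent of $e$. By the saddle property, each component of $P_e=\{y\in V:w_e(y)>0\}$ meets $\operatorname{bd}V$. So $P_e$ is connected. It does not contain $x$.

No loop in $P_e$ winds around $x$. Otherwise $x$ would lie in an open subset of $V$ on whose boundary $w_e>0$. This subset would contain points where $w_e<0$, again contradicting the saddle property.

Consequently, the change in the argument of $y-x$ along a path in $P_e$ from $a$ to $x-r_0e$ does not depend on the path. It depends continuously on $e$. We thus obtain a continuous determination of $\arg(-e)$ on the whole circle $\|e\|=\rho$, which is impossible.

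*We now identify the minimax value.* The zeros divide $\operatorname{bd}V$ into $k$ positive and $k$ negative arcs. No two distinct arcs of the same sign can be joined by a path in $V$ along which $w$ keeps that sign. If they could, there would be a polygonal cross-cut with this property. It would miss $x$ and leave at least two zeros on each side. The part of $V$ containing $x$ would then be admissible with fewer zeros.

Choose two distinct negative arcs, and take a rational point in each of the two components of $\{w<0\}\cap V$ that contain them. These components are different. So the corresponding value

$$\mu=\inf_\gamma\max_\gamma w$$

is nonnegative.

If $\mu>0$, the closed set $\{w\ge\mu/2\}\cap V$ separates the two arcs. By (T2) it contains a continuum meeting two distinct positive arcs. These arcs are then joined by a path in $\{w>0\}\cap V$, which we have excluded. Hence $\mu=0$, that is, $m(p)=u(x)-\langle p,x\rangle$. □

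Applying this formula in countably many planes lines up the contact points.

**PROPOSITION 5.3.** *Let $\Omega\subset\mathbf R^3$ be open, and let $h$ be $C^1$ and degenerate with $Z(h)=\emptyset$. Let $O\subset\Omega$ be open, and suppose the restriction of $h$ to $O\cap\Pi$ is not degenerate for some plane $\Pi$. Then there is a line $\Lambda$ such that some component of $\Lambda\cap\Omega$ meets $O$ and is a contact segment.*

*Proof.* The restriction of $h$ to any plane is a saddle function. Use coordinates $(x,z)\in\mathbf R^2\times\mathbf R$ with $\Pi=\{z=0\}$.

*Step 1: a Lipschitz family of tangent planes.* The gradient of $h(\cdot,0)$ takes on $O\cap\Pi$ a set of values $p$ of positive measure. Discard the exceptional values of Propositions 5.1 and 5.2 for all the functions $h(\cdot,z)$ with $z$ rational.

For each remaining $p$, choose a point of $O\cap\Pi$ at which it is attained. Write the tangent function of $h$ there as $a+\langle p,x\rangle+bz$. By Corollary 3.1, the point lies in a nontrivial continuum in its contact set. By Proposition 5.1, this continuum is not contained in $\Pi$. So it meets a plane $\{z=z_1\}$ with $z_1\ne0$ rational.

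Proposition 5.2 now gives

$$a=m_0(p),\qquad a+bz_1=m_1(p),$$

where $m_0$ and $m_1$ belong to the countable families for the levels $0$ and $z_1$. One triple $(z_1,m_0,m_1)$ must serve for all $p$ in some set $E$ of positive outer measure. Define

$$a(p)=m_0(p),\qquad b(p)=\frac{m_1(p)-m_0(p)}{z_1},\qquad A^p(x,z)=a(p)+\langle p,x\rangle+b(p)z.$$

The functions $a(\cdot)$ and $b(\cdot)$ are Lipschitz on $\mathbf R^2$, and $S(A^p)$ meets $O$ for every $p\in E$. Wherever both functions are differentiable, define the line

$$\Lambda_p=\{(x,z):x+\nabla a(p)+z\nabla b(p)=0\}.$$

*Step 2: contact points in one plane.* Fix $\theta\in\mathbf R^2$ with $\|\theta\|\operatorname{Lip}(b)<1$, and fix $\zeta\in\mathbf R$. We claim that, for almost every $p$,

$$S(A^p)\cap\{z=\zeta+\langle\theta,x\rangle\}\subset\Lambda_p.\tag{5.2}$$

Let $N$ and $\mathcal M$ be given by Proposition 5.2 for the saddle function $u(x)=h(x,\zeta+\langle\theta,x\rangle)$. The map $\psi(p)=p+b(p)\theta$ is a bi-Lipschitz homeomorphism of $\mathbf R^2$. So almost every $p$ has the following three properties:

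- $\psi(p)\notin N$;
- $a$ and $b$ are differentiable at $p$;
- for every $m\in\mathcal M$, if the Lipschitz functions $m\circ\psi$ and $a+\zeta b$ agree at $p$, then their gradients at $p$ exist and agree.

Take such a $p$, and a point $(x,z)$ in the left side of (5.2). Then

$$\nabla u(x)=\psi(p),\qquad u(x)-\langle\psi(p),x\rangle=a(p)+\zeta b(p).$$

For each $\varepsilon>0$, Proposition 5.2 provides $m\in\mathcal M$ with $m(\psi(p))=a(p)+\zeta b(p)$, whose gradient $g=\nabla m(\psi(p))$ satisfies $\|g+x\|\le\varepsilon$. By the third property and the chain rule,

$$g+\langle\theta,g\rangle\nabla b(p)=\nabla a(p)+\zeta\nabla b(p).$$

Letting $\varepsilon\to0$ gives $x+\nabla a(p)+(\zeta+\langle\theta,x\rangle)\nabla b(p)=0$. This proves (5.2).

*Step 3: the whole contact set.* Choose three affinely independent small vectors $\theta$. Then choose $p\in E$ such that (5.2) holds for these three vectors and all rational $\zeta$.

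The three linear functions $z-\langle\theta,x\rangle$ are independent. So every nontrivial continuum meets one of the chosen planes. If $S(A^p)$ had a point outside $\Lambda_p$, Corollary 3.1 and (T1) would give a nontrivial continuum in $S(A^p)\setminus\Lambda_p$. This would contradict (5.2). Therefore $S(A^p)\subset\Lambda_p$.

Take a component of $\Lambda_p\cap\Omega$ that meets $S(A^p)\cap O$. Suppose it is not contained in $S(A^p)$. Then some open interval in it misses $S(A^p)$ and has an endpoint $y\in S(A^p)$. Let $[y,y']$ be a short segment of $\Lambda_p$ on the other side of $y$. The boundary of $S(A^p)\cap[y,y']$ relative to $S(A^p)$ is contained in $\{y'\}$, contradicting Corollary 3.1. So the component is a contact segment. □

We can now prove the main result.

**THEOREM 5.1.** *Let $\Omega\subset\mathbf R^n$ be nonempty and open, with $n\le3$. Let $h:\Omega\to\mathbf R$ be $C^1$, and suppose $\nabla h(\Omega)$ has measure zero. Then every point of $\Omega$ lies in the relative interior of a segment on which $\nabla h$ is constant. If $\Omega$ is convex, then $\nabla h$ is moreover constant on at least one whole chord of $\Omega$.*

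*Proof.* For $n=1$ the derivative is locally constant. For $n=2$, apply Corollary 4.1. So let $n=3$. Since the first claim is local, we may assume throughout that $\Omega$ is convex.

Let $\Omega'=\Omega\setminus Z(h)$. Let $Z'$ be the set of points of $\Omega'$ each of whose neighborhoods $O$ has a plane section $O\cap\Pi$ on which $h$ is not degenerate. Fix $x\in\Omega$. Three cases can occur.

(i) $x\in Z(h)$. Then $x$ lies on a contact chord, by Theorem 4.1.

(ii) $x\in Z'$. Apply Proposition 5.3 on $\Omega'$, with $O$ running through smaller and smaller balls about $x$. Pass to a subsequence along which the directions of the lines converge. The limiting line $\Lambda$ passes through $x$. Every compact subsegment of the component of $\Lambda\cap\Omega'$ containing $x$ is a limit of contact segments. So that component is a contact segment.

(iii) $x\notin Z(h)\cup Z'$. Then on some open ball about $x$, the restriction of $h$ to every plane is degenerate. Integration in polar coordinates about $\nabla h(x)$ gives a unit vector $\nu$ for which

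$$\{s:\nabla h(x)+s\nu\in\nabla h(\Omega)\}\tag{5.3}$$

is null. Apply Corollary 4.1 in the plane $x+\nu^\perp$. We obtain a segment, with $x$ in its relative interior, on which the part of $\nabla h$ parallel to the plane is constant. Along this segment, $\langle\nabla h-\nabla h(x),\nu\rangle$ is continuous and takes its values in the null set (5.3). So it is constant too.

This proves the first claim. For the second, we again consider three cases.

If $Z(h)\ne\emptyset$, case (i) gives a chord.

If $Z(h)=\emptyset$ and $Z'\ne\emptyset$, then $\Omega'=\Omega$, and case (ii) gives a chord.

If both sets are empty, the restriction of $h$ to every plane section of $\Omega$ is degenerate. Choose $x$ and $\nu$ as in case (iii). By Corollary 4.1, the part of $\nabla h$ parallel to $x+\nu^\perp$ is constant on a connected subset of this plane that contains both $x$ and a chord. As before, the normal part is constant there as well. □

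The consequences mentioned in the introduction follow at once. A $C^1$ hypersurface is locally a graph, and its Gauss map is then the gradient composed with a smooth chart of a hemisphere. The gradient of a solution of $u_t+H(u_x,u_y)=0$ lies in the graph of $-H$, which is null when $H$ is continuous.

## 6. Final remarks

Our results add information to the sandwich theorem with which we started. Let $C$ be a nonempty compact convex set, and let $f$ and $g$ be proper lower semicontinuous convex functions with domains in $C$. Suppose $h$ is $C^1$ near $C$ and $f\ge h\ge-g$ on $C$. By [10, Theorem 2] (see also [9, Theorem 3.1]), there is $c\in C$ with

$$f^*(\nabla h(c))+g^*(-\nabla h(c))\le0.$$

If $h$ is degenerate, Theorem 3.1 above allows us to take $c\in\operatorname{bd}C$. If also $n\le3$, Theorem 5.1 shows that the resulting affine separator is parallel to the graph of $h$ along a whole segment.

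Theorem 5.1 also yields segments in every dimension $n>3$ when $\nabla h(\Omega)$ has three-dimensional Hausdorff measure zero. Fix $x\in\Omega$ and a bounded set away from $\nabla h(x)$. For a random three-dimensional subspace $V$, the affine space $\nabla h(x)+V^\perp$ meets a ball of radius $r$ in that set with probability $O(r^3)$. So for almost every $V$, it meets $\nabla h(\Omega)$ only at $\nabla h(x)$. The restriction of $h$ to $x+V$ is degenerate, and its contact segments through $x$ are then contact segments for $h$.

For a general degenerate $C^1$ function with $n\ge4$, Theorems 3.1 and 4.1 still apply. What is missing is a version of Proposition 5.2 for functions of three or more variables, since its proof depends on the topology of the plane. We end with two questions.

*Question 1.* For $n\ge4$, does every point in the domain of a degenerate $C^1$ function lie on a contact segment?

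*Question 2.* For $n=3$, does Theorem 5.1 remain true if $\nabla h(\Omega)$ is only assumed to have empty interior?
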